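# Tight worst-case iteration bounds for the difference convex algorithm in presence-only classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The presence-only transductive support vector machine is fitted by a difference convex algorithm, which solves one quadratic program per iteration under a class balance constraint. For linear classifiers on $n$ points in $\mathbf R^d$, counting the separable labelings bounds the number of iterations by $1+2(en/d)^d$. We show that this trivial bound is tight up to a factor $c^d$. The worst case is therefore of order $n^d$ in every fixed dimension, and exponential in $n$ when the dimension is unrestricted. The result holds for the recommended balance constraint, and for a start that labels the background as all present or all absent. It assumes that the presence-to-background cost ratio $\gamma$ and sample size ratio $q<1$ are fixed rationals with $\gamma q^2>1$. Early stopping is no remedy: from the all-presence start, the iterates can remain nearly degenerate, and far from their final cost, for exponentially many iterations.

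*Key words:* Class balance constraint, Concave-convex procedure, Iteration complexity, Lower bound, Support vector machine

## 1 Introduction

In presence-only classification, labels are available for a sample from one class, and the remaining background observations are unlabeled. A transductive support vector machine (TSVM) degenerates on such data, because declaring everything present costs nothing. Wang and Fang (2013) address this by bounding the sum of the fitted values. They fit the resulting classifier, PO-TSVM, by a difference convex (DC) algorithm (An and Tao, 1997; Yuille and Rangarajan, 2003). They regard the constraint as computationally free, since it adds just two inequalities to each quadratic program (QP). That accounts for the cost of one iteration, and leaves open how many iterations are needed.

The DC algorithm is a standard way to train a TSVM; see Chapelle, Sindhwani and Keerthi (2008) for a survey. Its finite termination was shown by Collobert et al. (2006) and Wang, Shen and Pan (2007), and a few iterations usually suffice in experiments. We know of no superpolynomial lower bound for it on the TSVM. The lower bounds for general DC programs (Abbaszadehpeivasti, de Klerk and Zamani, 2024; Gratton and Toint, 2026) count the steps needed to reach a small gradient, on functions that are not TSVM costs.

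The closest results concern other methods. Exponentially long runs are known for symmetric threshold networks (Haken and Luby, 1988; Goles and Martínez, 1989) and for $k$-means (Arthur and Vassilvitskii, 2006; Vattani, 2011). The regularization path of the SVM can also be exponentially long (Gärtner, Jaggi and Maria, 2012). From the network and $k$-means examples we borrow the idea of slow units that restart fast units on a smaller scale. Those examples use a constant number of neurons or clusters for each doubling of the running time. To match the upper bound here, each single dimension must multiply the running time by a factor of order $n/d$, although all background points carry the same cost.

This article determines the worst-case number of iterations for the linear PO-TSVM, under the condition on $\gamma$ and $q$ stated in the abstract. The answer is $(\Theta(n/d))^d$, which is also the order of the number of QPs in an exhaustive search for the global minimum. From the all-presence start the unconstrained algorithm always stops after one QP, so the balance constraint can raise the count from one to this order. We also show that the long run cannot be treated as a harmless final phase of convergence. The classifier may escape degeneration only at its end.

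Section 2 recalls the algorithm and Section 3 states the results. Section 4 builds the examples, and Section 5 gives a summary. All proofs are in the Appendix.

## 2 PO-TSVM and the DC algorithm

Let $\mathbf x_1,\dots,\mathbf x_{n_l}\in\mathbf R^d$ be the presence sample and $\mathbf x_{n_l+1},\dots,\mathbf x_n$ the background sample, with $n_u=n-n_l$. Among functions $f(\mathbf x)=\mathbf w^T\mathbf x+b$, the linear PO-TSVM minimizes

$$
S(f)=C_1\sum_{j\le n_l}(1-f(\mathbf x_j))_+ +C_2\sum_{j>n_l}(1-|f(\mathbf x_j)|)_+ +\|\mathbf w\|^2
$$

subject to the class balance constraint

$$
\Big|\sum_{j=1}^n f(\mathbf x_j)\Big|\le D. \tag{1}
$$

We take $D=n_u-n_l$, the value used by Wang and Fang (2013).

The DC algorithm writes $(1-|z|)_+=(|z|-1)_+-(|z|-1)$ and linearizes the last term. Put $V(z)=(|z|-1)_++1-z$. For a labeling $\mathbf t\in\{-1,1\}^{n_u}$ of the background, the convex surrogate is

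$$
Q_{\mathbf t}(f)=C_1\sum_{j\le n_l}(1-f(\mathbf x_j))_+ +C_2\sum_{j>n_l}V(t_jf(\mathbf x_j))+\|\mathbf w\|^2 .
$$

*Algorithm 1:*

*Step 1.* Choose a labeling $\mathbf t^{(0)}$ and set $r=1$.

*Step 2.* Let $f^{(r)}$ minimize $Q_{\mathbf t^{(r-1)}}$ subject to (1). Set $t^{(r)}_j=\operatorname{sign}f^{(r)}(\mathbf x_j)$, where $\operatorname{sign}0=1$.

*Step 3.* If $\mathbf t^{(r)}$ has occurred before, return $\hat f=f^{(r)}$. Otherwise increase $r$ by one and repeat Step 2.

We have $Q_{\mathbf t}(f)\ge S(f)$, with equality when $\mathbf t$ is the sign vector of $f$. Hence

$$
S(f^{(r+1)})\le \min_{f\text{ satisfying }(1)}Q_{\mathbf t^{(r)}}(f)\le S(f^{(r)}),\qquad r\ge1. \tag{2}
$$

Two starts are natural. The *presence start* $\mathbf t^{(0)}\equiv1$ comes from the SVM fitted to the labeled data alone, which is a positive constant. The *absence start* $\mathbf t^{(0)}\equiv-1$ treats the background as absent, as the naive method does.

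If (1) is dropped, the presence start gives a constant $f^{(1)}\ge1$ and the algorithm stops at once. With (1) in force, the number of iterations is bounded by counting. Affine hyperplanes produce at most $2\sum_{k=0}^d\binom{n_u-1}{k}$ labelings of $n_u$ points in $\mathbf R^d$ (Cover, 1965). So for $n\ge d$, Algorithm 1 performs at most

$$
1+2(en/d)^d \tag{3}
$$

iterations. Solving one QP for each of these labelings would find the global minimum of $S$ under (1) within the same budget.

## 3 Worst-case number of iterations

*Assumption 1.* The costs $C_1,C_2>0$ are fixed. The ratios $\gamma=C_1/C_2$ and $q=n_l/n_u$ are fixed rational numbers with $q<1$ and $\gamma q^2>1$.

Any rational $\gamma>1$ is allowed for a suitable $q$. The assumption holds, for instance, with the costs $C_1=100$, $C_2=1$ of Figure 1 in Wang and Fang (2013) and the ratio $q=1/9$ of their simulations. Some condition on the costs is needed. If $C_1=C_2$ and $\mathbf t\equiv1$, every feasible $f$ has $Q_{\mathbf t}(f)\ge C_1(n-D)+\|\mathbf w\|^2$, so the presence start returns the constant $D/n$ after one iteration.

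Below, $c\ge1$ is a constant depending only on $\gamma$ and $q$.

**Theorem 1** *Suppose Assumption 1 holds. Let $d,B\ge1$ be integers and let $\sigma\in\{-1,1\}$. There is a data set in $\mathbf R^d$ with $n\le cBd$ points on which Algorithm 1, started from $\mathbf t^{(0)}\equiv\sigma$, performs at least $B^d$ iterations. On the same data, a uniformly random $\mathbf t^{(0)}$ leads to at least $B^d$ iterations with probability at least $1-2de^{-B}$.*

The coordinates of these data are rational, with bit length polynomial in $n$. The QPs in the long run have unique solutions, so the bound does not depend on the QP solver.

**Corollary 1** *Suppose Assumption 1 holds, and fix the presence start or the absence start. Let $T(n,d)$ be the largest number of iterations over data sets of at most $n$ points in $\mathbf R^d$. For $n\ge cd$,*

$$
\Big(\frac{n}{2cd}\Big)^d\le T(n,d)\le 1+2\Big(\frac{en}{d}\Big)^d .
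$$

*In particular, $T(n,d)=\Theta(n^d)$ for each fixed $d$, and $\max_dT(n,d)=2^{\Theta(n)}$.*

Implementations often stop after a fixed number of steps, or when the cost barely changes. The next theorem shows what this can lose.

**Theorem 2** *Suppose Assumption 1 holds, and let $d,B,A\ge1$ be integers. There is a data set in $\mathbf R^d$ with $n\le cABd$ points on which Algorithm 1, from the presence start, performs more than $B^d$ iterations and has the following properties.*

*(i) For every $r\le B^d$, the iterate $f^{(r)}$ assigns at least a fraction $A/(A+1)$ of the background to presence, and $S(f^{(r)})>A\,S(\hat f)$.*

*(ii) The output $\hat f$ assigns at least a fraction $A/(A+1)$ of the background to absence.*

For example, take $B=2$, $d$ of order $n^{\eta}$ and $A$ of order $n^{1-\eta}$, where $0<\eta<1$. For $2^{\Omega(n^\eta)}$ iterations the classifier is then almost degenerate, and its cost exceeds the final cost by a factor $\Omega(n^{1-\eta})$.

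Both theorems also hold when (1) is replaced by the equality $\sum_jf(\mathbf x_j)=D$, because all the functions constructed in the proofs satisfy it. They hold as well when $V$ is replaced by the hinge loss $(1-z)_+$, which turns Algorithm 1 into self-training. Indeed, the proofs use only that $V$ is convex, equals $1-z$ on $[-1,1]$, and vanishes on $[1,\infty)$.

Our examples contain repeated points, but this is inessential.

**Corollary 2** *For the constant start $\sigma$, the lower bound of Theorem 1 holds for all sufficiently small perturbations of its data set. It also holds on that data set for the Gaussian kernel $\exp\{-\|\mathbf x-\mathbf x'\|^2/(2\varsigma^2)\}$, with an unpenalized intercept and costs $(\varsigma^2C_1,\varsigma^2C_2)$, for all sufficiently large $\varsigma$.*

## 4 Construction of the examples

We first describe a counter with $d$ digits. We then construct data on which one iteration of Algorithm 1 performs one step of the counter. Throughout, $m=40(B+B_0)$, where the integer $B_0\ge1$ is chosen in Section 4.2.

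### 4.1 A slow counter

Let $\rho_j=1$ if $j\equiv1,\dots,5\pmod{10}$, and $\rho_j=-1$ otherwise. Put $p(k)=\sum_{j=1}^k\rho_j$. For $k\equiv0,1,\dots,9\pmod{10}$, it takes the values $0,1,2,3,4,5,4,3,2,1$.

A *state* is a vector $\mathbf k\in\{0,\dots,m\}^d$. Digit $i$ has a direction $\beta_i\in\{-1,0,1\}$ and a target $z_i$, defined by

$$
\beta_1=1,\qquad \beta_i=\lfloor p(k_{i-1})/2\rfloor-1\quad(i\ge2),\qquad z_i=k_i+\beta_i .
$$

For $i<d$, some positions $j\in\{1,\dots,m\}$ of digit $i$ are *gates*:

- If $j\equiv5\pmod{10}$, then $j$ is an *upper gate*. It is open exactly when $z_{i+1}=m+1$.
- If $j\equiv0\pmod{10}$, then $j$ is a *lower gate*. It is open exactly when $z_{i+1}=-1$.

Digit $d$ has no gates.

**Definition 1** *(Successor) The successor $\mathbf k'$ of $\mathbf k$ has $k_i'=z_i-1$ if $z_i$ is a closed gate of digit $i$. Otherwise $k_i'=\min\{m,\max\{0,z_i\}\}$.*

A climbing digit thus drives the next digit alternately to the top and to the bottom, and waits each time for it to arrive.

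**Lemma 1** *From any state, repeated succession reaches a state with $k_1=m$. If initially $k_1\le3m/4$, this takes at least $B^d$ steps.*

### 4.2 The data

Put

$$
\delta=\frac{1-q}{1+q},\qquad \kappa=\frac{1-\delta}{\delta}=\frac{2q}{1-q}.
$$

Fix a positive even integer $R$ such that $qR$ and $\nu=2R/(\gamma\kappa)$ are integers. Let $K=m+3$ and $N=qRm-\nu K-1$. Then $\gamma N/R-K=\gamma qm-K/q-\gamma/R$. Since $\gamma q^2>1$ and $\gamma>1$, we can choose $B_0$, depending only on $\gamma$ and $q$, so that for all $B\ge1$,

$$
\gamma N/R\ge K+4,\qquad R\{m-1-(m+8)/\gamma\}\ge2/\delta. \tag{4}
$$

Digit $i$ operates on the scale

$$
\epsilon_i=\frac{\delta}{256m^2(8m)^{i-1}}.
$$

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For $1\le j\le m$, set $\rho_{ij}=\rho_j$ if $i<d$ and $\rho_{dj}=0$, and define

$$
\mathbf a_{ij}=\mathbf e_i+\tfrac12\rho_{ij}\mathbf e_{i+1},\qquad g_{ij}=1+\tfrac12\rho_{ij},\qquad
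h_{ij}=\begin{cases} j+\dfrac{m+1/2}{16m}, & j\text{ an upper gate of digit }i,\\[2mm] j+\dfrac1{32m}, & j\text{ a lower gate of digit }i,\\[2mm] j-\dfrac12, & \text{otherwise.}\end{cases}
$$

Here $\mathbf a_{dj}=\mathbf e_d$. Let $\omega_1=2$ and $\omega_i=-5/2$ for $i\ge2$. Define the correction factors

$$
\theta(x)=\frac{\delta}{\delta+\sigma x},\qquad \theta_{ij}=\theta(\epsilon_ih_{ij}/g_{ij}),\qquad \theta_*=\theta(\epsilon_1(m+1/2)).
$$

Every argument of $\theta$ used in this article has absolute value at most $4m\epsilon_1=\delta/(64m)$. Hence all these factors satisfy

$$
|\theta-1|\le1/(32m). \tag{5}
$$

Let $M$ be the smallest positive integer with $C_2M^2\ge24$. Let $H\ge0$ be a multiple of $R$, with $H=0$ when $\sigma=-1$. The data points are $\mathbf x=M\boldsymbol\alpha$, with $\boldsymbol\alpha$ as in Table 1.

Table 1: The data set. Here $1\le i\le d$, $1\le j\le m$ and $z\in\{-1,\dots,m+1\}$. The vector $\mathbf s$ is the sum of $\boldsymbol\alpha$ over all points in the first five rows.

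| Point | Sample | Copies | $\boldsymbol\alpha$ |
|---|---|---|---|
| switch $(i,j)$ | background | $Rg_{ij}$ | $\theta_{ij}\mathbf a_{ij}/g_{ij}$ |
| knot $(i,z)$ | presence | $\nu$ | $-\kappa\,\theta(\epsilon_iz)\,\mathbf e_i$ |
| anchor $i$ | presence | $N$ | $R(K-\sigma\omega_i)\,\mathbf e_i/(\gamma N)$ |
| heavy | background | $H$ | $\theta_*\mathbf e_1$ |
| partner | presence | $qH$ | $-\theta_*\mathbf e_1/(\gamma q)$ |
| remote | presence | $d$ | $-\mathbf s/d$ |

Since $\sum_j\rho_{ij}=0$, we have $n_u=Rmd+H$ and $n_l=qn_u$. The data sum to zero and $D/n=\delta$, so (1) becomes $|b|\le\delta$. We use the coordinates

$$
u_i=f(M\mathbf e_i),\qquad v_i=-\sigma u_i,\qquad \zeta_i=v_i/\epsilon_i,
$$

in which

$$
f(M\boldsymbol\alpha)=b+\sum_i\alpha_i(u_i-b),\qquad \|\mathbf w\|^2=M^{-2}\sum_i(u_i-b)^2. \tag{6}
$$

The switches store the state. The anchors push the intercept against the balance constraint, and the QP then separates over the $d$ coordinates. The knots force each $\zeta_i$ to equal the integer target $z_i$. The heavy points and their partners are needed only for Theorem 2.

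A labeling *represents* the state $\mathbf k$ if every copy of switch $(i,j)$ has label $-\sigma$ when $j\le k_i$, and label $\sigma$ when $j>k_i$. For an arbitrary labeling, let $\tau_{ij}\in[-1,1]$ be the average of $-\sigma t$ over the copies of switch $(i,j)$, and put

$$
G_i=\omega_i+\sum_{j=1}^m\tau_{ij}+\frac12\sum_{j=1}^m\rho_j\tau_{i-1,j}.
$$

The last sum is omitted when $i=1$. If the labeling represents $\mathbf k$, then

$$
G_1=2k_1-m+2,\qquad G_i=2k_i-m+p(k_{i-1})-5/2\quad(i\ge2). \tag{7}
$$

In that case $|G_i|\le m+5/2$ and $|G_i-(2z_i-m)|\le1/2$ for all $i$.

**Lemma 2** *Suppose that $\mathbf t$ gives label $1$ to all heavy points and that $|G_i|\le m+5/2$ for all $i$. Then $Q_{\mathbf t}$ has a unique minimizer $f$ under (1). It has $b=\delta$, and its signs represent a state $\mathbf k'$. Moreover:*

*(a) If $\mathbf t$ represents $\mathbf k$, then $\mathbf k'$ is the successor of $\mathbf k$, and $f$ vanishes at no background point. When $H>0$, $f$ is negative at the heavy points if and only if $k_1=m$.*

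*(b) If $G_1\le m/4+2$, then $k_1'\le3m/4$.*

## 5 Summary

Under Assumption 1, the DC algorithm for the linear PO-TSVM needs $(\Theta(n/d))^d$ iterations in the worst case, and truncating it can leave the classifier almost degenerate. No analysis valid for all data can therefore improve the counting bound (3) by more than a factor exponential in $d$ alone. The examples are finely tuned, and do not conflict with the fast convergence seen on typical data. They concern this algorithm only, and leave open the range $\gamma q^2\le1$ and the Gaussian kernel with the median-distance bandwidth.

## Appendix: technical proofs

**Proof of Lemma 1:** We first show, by downward induction on $i$, that $k_i$ reaches $m$ if $\beta_i=1$ for long enough. While $\beta_i=1$, the digit $k_i$ increases by one at each step, unless $k_i=m$ or $k_i+1$ is a closed gate, in which case it stays put. This settles the case $i=d$. For $i<d$ there are two kinds of wait.

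- Before an upper gate, $p(k_i)=4$, so $\beta_{i+1}=1$ throughout the wait. By induction $k_{i+1}$ reaches $m$. Then $z_{i+1}=m+1$ and the gate is open.
- Before a lower gate, $p(k_i)=1$, so $\beta_{i+1}=-1$ throughout the wait. Then $k_{i+1}$ decreases at each step until it equals $0$. At that time $z_{i+1}=-1$ and the gate is open.

Since $\beta_1=1$ always, $k_1$ reaches $m$.

Next we show, again by downward induction, that any passage from $k_i\le3m/4$ to $k_i=m$ takes at least $B^{d-i+1}$ steps, whatever the directions are. A digit increases by at most one per step. For $i=d$ this gives at least $m/4\ge B$ steps.

Let $i<d$. For $3m/4<j\le m$, let $r_j$ be the first time in the passage at which $k_i=j$. At time $r_j-1$ we have $k_i=j-1$, so $z_i\le j$. Hence $z_i=j$ at that time, and if $j$ is a gate, it is open.

There are $m/40-1\ge B$ integers $l$ with $3m/4<10l\le m-10$. For each of them, $k_{i+1}=0$ at time $r_{10l}-1$, and $k_{i+1}=m$ at time $r_{10l+5}-1$. These time intervals are disjoint, and by induction each has length at least $B^{d-i}$. This completes the proof. ∎

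**Proof of Lemma 2:** Obtain $\tilde Q$ from $Q_{\mathbf t}$ by three replacements:

- replace $V(t_jf)$ by $1-t_jf$ at each background point;
- replace $(1-f)_+$ by $1-f$ at the anchors and partners;
- replace $(1-f)_+$ by $0$ at the remote points.

Then $\tilde Q$ is convex and $\tilde Q\le Q_{\mathbf t}$. We minimize $W=\tilde Q/(RC_2)$ over the box $|b|\le\delta$, $\max_i|u_i|\le\delta/2$.

*The intercept.* By (6), the heavy points and partners together contribute

$$
C_2H(1+\gamma q)(1-b) \tag{8}
$$

to $\tilde Q$. This does not depend on $\mathbf u$ and is nonincreasing in $b$. For fixed $\mathbf u$, the knot losses are also nonincreasing in $b$. The other contributions to $\partial W/\partial b$ are bounded as follows.

- Each of the $d$ groups of anchors contributes $-(\gamma N/R-K+\sigma\omega_i)\le-3/2$, by (4).
- The $Rmd$ switch copies contribute at most $d/32$ in total, by (5).
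- The penalty contributes at most $3d/(RC_2M^2)\le d/8$.

So $W$ is strictly decreasing in $b$ on the box, and its minimizer there has $b=\delta$.

*The other coordinates.* When $b=\delta$, substitution in (6) gives

$$
f=-\sigma\theta_{ij}(\mathbf a_{ij}^T\mathbf v-\epsilon_ih_{ij})/g_{ij}\quad\text{at switch }(i,j), \tag{9}
$$

$$
1-f=-\sigma\kappa\,\theta(\epsilon_iz)(v_i-\epsilon_iz)\quad\text{at knot }(i,z).
$$

Since $\gamma\nu\kappa/R=2$, up to an additive constant,

$$
W=\sum_i\Big\{\sum_{z=-1}^{m+1}2\theta(\epsilon_iz)\big(-\sigma(v_i-\epsilon_iz)\big)_+ +(\sigma K-\omega_i)v_i\Big\}-\sum_{i,j}\theta_{ij}\tau_{ij}\mathbf a_{ij}^T\mathbf v+\frac{\|\mathbf w\|^2}{RC_2}.
$$

This is a sum of strictly convex functions of the individual coordinates $v_i$.

Replacing every $\theta$ by $1$ changes a partial derivative by at most $(2K+3m/2)/(32m)\le1/8$. The penalty contributes at most $1/8$ in absolute value. Using $2(-\sigma y)_+=|y|-\sigma y$, we obtain, for noninteger $\zeta_i$,

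$$
\frac{\partial W}{\partial v_i}=\sum_{z=-1}^{m+1}\operatorname{sign}(\zeta_i-z)-G_i+E_i,\qquad |E_i|\le\frac14. \tag{10}
$$

The sum in (10) equals $-K$ for $\zeta_i<-1$ and $K$ for $\zeta_i>m+1$. It equals $2z+1-m$ for $z<\zeta_i<z+1$, where $-1\le z\le m$.

Since $|G_i|\le K-1/2$, the minimizer over the box is unique and has $\zeta_i\in[-1,m+1]$ for all $i$. In particular $|u_i|\le(m+1)\epsilon_1<\delta/2$. By convexity, it is the unique minimizer of $\tilde Q$ under (1).

*Return to $Q_{\mathbf t}$.* We check that $Q_{\mathbf t}=\tilde Q$ at this point.

At the switches, (9) gives $|f|\le10(m+1)\epsilon_1<1$. At the heavy points,

$$
f=-\theta_*\epsilon_1(\zeta_1-m-1/2), \tag{11}
$$

so again $|f|<1$. At anchor $i$, (4) shows that $f$ is a convex combination of $\delta$ and $u_i$, so $f<1$. At the partners, $\theta_*\le1$ and $1/(\gamma q)<q<\kappa/2$, so $f<\delta+\kappa\delta=1$.

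For the remote points we bound $s_i$ from below, using (5).

- The switches of digits $i$ and $i-1$ contribute at least $R(m-1)$.
- The knots contribute at least $-2R(K+1)/\gamma$.
- The anchors contribute at least $R(K-3)/\gamma$.
- The heavy points and partners together contribute a nonnegative amount.

Hence $s_i\ge R\{m-1-(m+8)/\gamma\}\ge2/\delta$ by (4). At the remote points, therefore,

$$
f=\delta+\frac1d\sum_is_i(\delta-u_i)>1\qquad\text{whenever }b=\delta\text{ and }\max_iu_i\le\delta/2. \tag{12}
$$

Thus $Q_{\mathbf t}=\tilde Q$ at the minimizer of $\tilde Q$. Since $Q_{\mathbf t}\ge\tilde Q$ everywhere, this point is also the unique minimizer of $Q_{\mathbf t}$ under (1).

*The new labels.* By (9), switch $(i,j)$ receives label $-\sigma$ if $\zeta_i$ lies above the cutoff

$$
h_{ij}-\frac{\rho_{ij}\zeta_{i+1}}{16m},
$$

and label $\sigma$ if $\zeta_i$ lies below it. For $i=d$ the cutoff is $h_{dj}$. Since $\zeta_{i+1}\in[-1,m+1]$, the cutoff is within $1/8$ of $j$ when $j$ is a gate, and within $1/8$ of $j-1/2$ otherwise. The cutoffs are therefore strictly increasing in $j$. So the new labeling represents a state $\mathbf k'$, and $k_1'\le\zeta_1+5/8$.

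For (a), relation (7) gives $|G_i-(2z_i-m)|\le1/2$. Then (10) is negative just to the left of $\zeta_i=z_i$ and positive just to the right. Hence $\zeta_i=z_i$ for all $i$.

Switch $(i,j)$ now receives label $-\sigma$ when $j<z_i$, and label $\sigma$ when $j>z_i$. When $j=z_i$, it receives label $-\sigma$ precisely in the following cases:

- $j$ is not a gate;
- $j$ is an upper gate and $z_{i+1}>m+1/2$;
- $j$ is a lower gate and $z_{i+1}<-1/2$.

This is the rule of Definition 1, and no cutoff is met with equality. The claim on the heavy points follows from (11), since $\zeta_1=k_1+1$.

For (b), the derivative (10) with $i=1$ is at least $3/4$ when $\zeta_1>5m/8+1$. Hence $\zeta_1\le5m/8+1$, and $k_1'\le5m/8+1\le3m/4$. ∎

**Proof of Theorem 1:** Take $H=0$, so that $n=(1+q)Rmd\le cBd$. The start $\mathbf t^{(0)}\equiv\sigma$ represents the state $\mathbf 0$. By Lemma 2(a), the labelings then follow the counter. By Lemma 1, there is a first index $r^*$ at which $k_1=m$, and $r^*\ge B^d$.

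No labeling repeats before $r^*$. Each labeling determines the next, so an earlier repetition would create a cycle that never reaches $k_1=m$. Hence Algorithm 1 performs at least $r^*$ iterations.

For a uniformly random start, the $\tau_{ij}$ are independent, have mean zero and lie in $[-1,1]$. Thus $G_i-\omega_i$ is a sum of independent centered terms whose squared ranges add up to at most $5m$. Hoeffding's (1963) inequality gives

$$
P(|G_i-\omega_i|>m/4)\le2\exp\Big\{-\frac{2(m/4)^2}{5m}\Big\}=2e^{-m/40}\le2e^{-B}.
$$

With probability at least $1-2de^{-B}$, none of these $d$ events occurs. Then Lemma 2(b) applies to $\mathbf t^{(0)}$, and $\mathbf t^{(1)}$ represents a state with $k_1\le3m/4$. The argument above applies from that state. ∎

**Proof of Corollary 1:** The upper bound is (3). For the lower bound, apply Theorem 1 with $B=\lfloor n/(cd)\rfloor\ge n/(2cd)$. For the last assertion, take $B=2$ and $d=\lfloor n/(2c)\rfloor$, and note that there are only $2^{n_u}$ labelings. ∎

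**Proof of Theorem 2:** Take $\sigma=1$ and $H>0$. Suppose that $f$ is feasible and nonnegative at the heavy points. Its losses at the heavy points and partners are then at least the quantity in (8), so

$$
S(f)\ge C_2H(1+\gamma q)(1-\delta)=2C_2H\,\frac{q+\gamma q^2}{1+q}>2C_2H. \tag{13}
$$

As in the proof of Theorem 1, the labelings follow the counter up to the first index $r^*\ge B^d$ at which $k_1=m$. By Lemma 2(a), the iterates $f^{(1)},\dots,f^{(r^*)}$ are positive at the heavy points, and $f^{(r^*+1)}$ is negative there. Both $\mathbf t^{(r^*)}$ and $\mathbf t^{(r^*+1)}$ are new labelings, so the algorithm goes on to compute $f^{(r^*+2)}$.

Consider the feasible function $\bar f$ with $b=\delta$ and $\mathbf u=-4\gamma\mathbf e_1$. By (6) and $\theta_*\ge1/2$, it is at most $-1$ at the heavy points and at least $1$ at the partners. By (12), it exceeds $1$ at the remote points. These three families therefore contribute nothing to $Q_{\mathbf t^{(r^*+1)}}(\bar f)$.

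There are at most $2Rmd$ other points, and each has $\|\boldsymbol\alpha\|_1\le\max(4,2\kappa)$. At these points $|\bar f|$ is bounded by a constant depending only on $\gamma$ and $q$. The penalty is at most $C_2d(4\gamma+1)^2/24$. Hence, by (2),

$$
S(\hat f)\le Q_{\mathbf t^{(r^*+1)}}(\bar f)\le c_0C_2md,
$$

where $c_0$ depends only on $\gamma$ and $q$, and not on $H$.

Choose $H=c_1Amd$, where $c_1$ is the smallest positive multiple of $R$ with $c_1\ge c_0$. Then $n\le cABd$, after enlarging $c$, and the heavy points form at least a fraction $A/(A+1)$ of the background.

For $r\le r^*$, inequality (13) gives $S(f^{(r)})>2c_1AC_2md>A\,S(\hat f)$, which proves (i). Finally, $S(\hat f)<2C_2H$, so (13) forces $\hat f$ to be negative at the heavy points. This proves (ii). ∎

**Proof of Corollary 2:** Parametrize $f$ by $\mathbf w$ and $\bar b=n^{-1}\sum_jf(\mathbf x_j)$. The constraint $|\bar b|\le\delta$ does not depend on the data. Every minimizer satisfies $\|\mathbf w\|^2\le Q_{\mathbf t}(0)=C_1n_l+C_2n_u$, and $Q_{\mathbf t}$ is jointly continuous in the parameters and the data. So, as a perturbation tends to zero, the minimizers converge to the unperturbed minimizer whenever the latter is unique.

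By Lemma 2(a), each of the first $r^*$ QPs has a unique minimizer, which vanishes at no background point. All sufficiently small perturbations thus produce the same first $r^*$ labelings. This remains true for perturbations inside a larger Euclidean space, because the unperturbed minimizers have zero weight on the additional coordinates.

For the Gaussian kernel $k_\varsigma$ we use the large-bandwidth limit of Keerthi and Lin (2003). After division by $\varsigma^2$, the kernel problem is the linear problem with costs $(C_1,C_2)$ on the feature vectors $\varsigma\{k_\varsigma(\mathbf x_j,\cdot)-k_\varsigma(\mathbf 0,\cdot)\}$. Their Gram matrix has entries

$$
\varsigma^2\{k_\varsigma(\mathbf x_j,\mathbf x_l)-k_\varsigma(\mathbf x_j,\mathbf 0)-k_\varsigma(\mathbf 0,\mathbf x_l)+1\}\longrightarrow\mathbf x_j^T\mathbf x_l\qquad(\varsigma\to\infty).
$$

The fitted values depend only on this matrix, so we may replace the feature vectors by the rows of its symmetric square root. These rows converge in $\mathbf R^n$ to an isometric copy of the original data, and the first part of the proof applies. ∎
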